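# How Far Can a Price Increase Raise Fast Charging Load? Sharp Bounds for Networks of Queueing Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the equilibrium load of a fast charging network responds to electricity prices when cost-minimizing EV users have inelastic energy requests and a common value of time. If waits depend only on the number of arriving vehicles, raising the price in a zone cannot raise that zone's load. If stations are first-come first-served queues, it can, and we determine by how much. Let $R$ be the ratio of the largest to the smallest request. 1) For every finite $R>1$, we find the exact worst-case share of the network's energy that a uniform price increase can draw *into* a zone. For $R>2$, it is $(2R-1)/(2R+1)$ with M/G/1 stations. Under the Lee–Longton approximation for $c$ chargers, it exceeds $1/3$ for every $c$ and tends to $1/3$. 2) For $R>2$, we find the best constant in an approximate law of demand for arbitrary price changes. 3) For one origin-destination pair, M/G/1 stations and a zonal increase that preserves a strict price ranking, we find the exact worst case for each positive request density on a bounded interval. For requests uniform on $[0,\epsilon_{\max}]$, it is $2^{1/3}-1\approx26\%$.

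## I. Introduction

A fast charging station (FCS) has little room to postpone its load. A charging network operator (CNO) who needs to relieve part of the grid must therefore move load in space, and the obvious tool is to raise the price of electricity there. This presumes the *law of demand*: load moves away from the places that become more expensive.

Moradipari, Tucker and Alizadeh [1] showed that geographical price differences sort electric vehicle (EV) users by energy request, with larger requests going to cheaper stations. In their main model, the wait at a station depends only on its arrival rate. In a first-come first-served (FCFS) queue, it also depends on the lengths of the sessions, which is exactly what the sorting changes. A higher price repels long sessions first. The queue then shortens and attracts short sessions, which may bring more energy than was lost.

We ask how large this effect can be. Our contributions are as follows:

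- We find the largest share of total load that a zone can gain by raising its prices uniformly, in terms of the range of requests and one parameter of the queue (Theorem 1).
- We give the sharp bound for arbitrary simultaneous price changes, provided requests vary by more than a factor of two (Theorem 2).
- For one origin-destination (o-d) pair and an unchanged price ranking, we show that the *second moment* of the requests served in the zone obeys the law of demand. For M/G/1 stations, this gives the exact worst case for each positive request density (Theorem 3).

These are worst-case results, but the effect does not need a large or saturated network. In Section VI, a surcharge of 10 cents per kWh triples a zone's load in a network of four stations where no mean wait exceeds 15 minutes.

*Related Works:* The models in [1]–[3] compute the drivers' equilibrium by convex programming, and Braess-type paradoxes of coupled power and transportation systems are studied in [4]. Closest to our setting, Dupont, Petit and Séguret [5] let congestion depend on several moments of the users' characteristics, with EV charging as an application. They show that a potential generally fails to exist, and they prove existence and uniqueness of equilibrium under no-tie and monotonicity conditions. It is also known that multiclass traffic models can be non-monotone [6], that a job's queueing externality is quadratic in its size [7], and that sorting jobs by size changes FCFS waits [8]. We know of no earlier bound on the resulting violation of the law of demand. Our proofs pair a dual certificate with a matching instance, in the spirit of the primal-dual method for congestion games [9].

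Section II gives the model, and Section III examines how individual users respond to a price change. Sections IV and V treat general networks and a single o-d pair. Section VI gives a numerical example.

## II. System Model

### A. Transportation Network and EV Users

There are finitely many stations and o-d pairs. Each pair $o$ generates a Poisson stream of infinitesimal users, each of whom charges once. Requests $\epsilon$ are inelastic and follow a distribution on $[\epsilon_{\min},\epsilon_{\max}]$, which may have atoms and may depend on $o$. Except in Section V, we assume

$$1<R:=\epsilon_{\max}/\epsilon_{\min}<\infty .$$

As in [1], road times are constant and all users have the same value of time, so we measure money in time units. A user of pair $o$ who charges at station $j$ incurs the cost

$$t_{oj}+W_j+v_j\epsilon . \tag{1}$$

The *access cost* $t_{oj}\in[0,\infty]$ combines travel time and any plug-in fee. The mean wait is $W_j$, and the unit price $v_j$ includes the time spent charging. Any access costs can be realized by giving each pair its own origin and destination.

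Let $\mu_j$ be the *stream* at station $j$, that is, its arrival rate as a measure on requests. Write

$$\lambda_j=\int d\mu_j,\qquad U_j=\int\epsilon\,d\mu_j,\qquad S_j=\int\epsilon^2\,d\mu_j .$$

We call $U_j$ the *load*. The total $U_{\rm tot}=\sum_jU_j$ is fixed. In an *equilibrium*, all waits are finite and almost every user chooses a station minimizing (1).

### B. Price Changes by the CNO

The CNO changes the prices from $v$ to $v+b$ and leaves the access costs alone. We compare any equilibrium before the change with any equilibrium after it. Primes denote the latter, and $\Delta_j=W_j'-W_j$. The law of demand is the inequality

$$\sum_j b_j\,(U_j'-U_j)\le0 . \tag{2}$$

In a *zonal increase*, $b_j$ equals a positive constant on a set of stations $Z$ and is zero elsewhere. For example, $Z$ may be the set of stations on one bus. Then (2) says that the load of $Z$ does not rise.

### C. Charging Stations

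Let $\psi:[0,u_{\max})\to[0,\infty)$ be a continuous increasing bijection with $\psi(u)/u$ nondecreasing. We call a station a *queueing station* if its wait has the form

$$W=\bar\epsilon\;\psi(U), \tag{3}$$

where $\bar\epsilon$ is some average of the requests it serves. We only require $\bar\epsilon$ to lie between the smallest and the largest of them. The wait is zero at an empty station and infinite if $U\ge u_{\max}$.

The main example has $c$ chargers, each of rate $1/\gamma$, and

$$W=\frac SU\,\psi(U),\qquad \psi(u)=\frac{\gamma\,C(c,\gamma u)}{2(c-\gamma u)}, \tag{4}$$

where $C$ is Erlang's delay probability. For $c=1$, this is the exact M/G/1 wait $\gamma^2S/(2(1-\gamma U))$. For $c>1$, it is the Lee–Longton approximation [10]. Appendix E checks that $\psi(u)/u$ is nondecreasing. The mean-request formula in the appendix of [1] also has the form (3), with $\bar\epsilon=U/\lambda$.

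The *gain* of a queueing station is

$$G=\sup_{0<u<u_{\max}}\frac{\psi^{-1}(R\,\psi(u))}{u}. \tag{5}$$

It measures how much more load the station can carry at a given wait if it serves the smallest requests instead of the largest. Since $\psi(u)/u$ is nondecreasing, $1<G\le R$.

## III. The Individual EV User's Response

We follow each user through the price change. If identical users are split among stations, we match their old and new choices independently.

**Lemma 1.** *(i) For almost every user, the request $\epsilon$, the old station $i$ and the new station $j$ satisfy*

$$\Delta_j+b_j\epsilon\le\Delta_i+b_i\epsilon . \tag{6}$$

*(ii) At a queueing station with gain at most $G$, $\Delta_j\le0$ implies $U_j'\le GU_j$, and $\Delta_j\ge0$ implies $U_j\le GU_j'$.*

*Proof.* See Appendix B.

The next result locates the assumption behind the law of demand. Part (a) is the usual revealed-preference argument.

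**Proposition 1.** *(a) If a user's delay at station $j$ is $T_j(\lambda_j)+\epsilon P_j(U_j)$, with $T_j$ and $P_j$ nondecreasing, then (2) holds.*

*(b) Let $W$ be a wait function with $W(0)=0$ and $W(\mu/M)\to0$ as $M\to\infty$ for each stream $\mu$. Suppose two finitely supported streams have rates $\lambda<\lambda'$ and waits $W(\mu')<W(\mu)<\infty$. Then (2) fails in some network of stations with this wait function.*

*Proof.* See Appendix C.

Part (a) covers both delay models analyzed in [1]. It also covers a station that divides its power equally among all vehicles present, where the mean sojourn time is $\gamma\epsilon/(1-\gamma U)$ [11].

*Remark 1.* Under (4), an equilibrium in which almost every user has a unique best station is the only equilibrium. To see this, compare it with another at the same prices. Inequality (6) is then strict for users who move. Nobody enters a station with maximal $\Delta_j$, and nobody leaves one with minimal $\Delta_j$. Since (4) is monotone in the stream, $\Delta=0$ and nobody moves (compare [5]). The examples behind Theorems 1–3 all have unique best stations, so their effect does not come from switching between equilibria.

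## IV. Load Response of a General Network

### A. Zonal Price Increases

**Theorem 1.** *Consider any network of queueing stations. Let $G$ be their largest gain, and let $k=\lfloor R/(R-1)\rfloor$. Every zonal increase satisfies*

$$\sum_{j\in Z}(U_j'-U_j)\le\frac{(k+1)G-k}{(k+1)G+k}\;U_{\rm tot}. \tag{7}$$

*The constant is best possible. For any queueing station with gain $G$, it is approached by networks of copies of that station in which all o-d pairs share one two-point request distribution.*

*Proof.* See Appendix D.

The constant tends to zero as $R\to1$, so the effect is due to differences in requests. For $R>2$, we have $k=1$ and the constant is $(2G-1)/(2G+1)$.

**Corollary 1.1.** *Let $R>2$, and let all stations follow (4) with $c$ chargers. The sharp constant in (7) is*

$$\frac{2R-1}{2R+1}\quad\text{for }c=1,\qquad \frac{2\sqrt R-1}{2\sqrt R+1}\quad\text{for }c=2 .$$

*It exceeds $1/3$ for every $c$ and tends to $1/3$ as $c\to\infty$.*

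*Proof.* See Appendix E.

For requests between 10 and 80 kWh, the two displayed values are about 88% and 70%.

Two mechanisms are at work. First, a station that exchanges long sessions for short ones can carry up to $G$ times as much load at the same wait. Second, a long session's bill rises $R$ times as much as a short session's. When $R>2$, one departing stream of long sessions can therefore shift waits enough to move *two* streams of short sessions into the zone. One fills the station it leaves, and the other is pushed out of the station it joins. Adding chargers suppresses the first mechanism but not the second.

### B. Arbitrary Price Changes

Locational prices usually change by different amounts at different stations. The following inequality replaces (2) in that case.

**Theorem 2.** *Let $R>2$, and consider any network of queueing stations with largest gain $G$. Every price change satisfies*

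$$\sum_jb_j(U_j'-U_j)\le\Gamma\,\Big(\max_jb_j-\min_jb_j\Big)\,U_{\rm tot},\qquad
\Gamma=\max\left\{\frac{2G-1}{2G+1},\ \frac{G-1/R}{G+1}\right\}. \tag{8}$$

*The constant is best possible, in the same sense as in Theorem 1.*

*Proof.* See Appendix F.

For M/G/1 stations, $G=R$ and the first term is the larger, so zonal increases are already the worst case. When $G$ is close to 1 and $R>3$, the second term is the larger, and a change with three price levels is strictly worse.

## V. Load Response of a Single O-D Pair

We now take one o-d pair, as in the first experiment of [1]. Its request $\mathcal E$ has a positive density on $[\epsilon_{\min},\epsilon_{\max}]$, and $\epsilon_{\min}=0$ is allowed. Let $\pi^*$ split the second moment in half:

$$\mathbb E[\mathcal E^2;\ \mathcal E<\pi^*]=\mathbb E[\mathcal E^2;\ \mathcal E>\pi^*].$$

**Theorem 3.** *Let the stations follow (4), with any numbers and rates of chargers. Consider a zonal increase such that the prices are distinct and in the same order before and after it. Then*

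$$\sum_{j\in Z}S_j'\le\sum_{j\in Z}S_j , \tag{9}$$

*and*

$$\sum_{j\in Z}(U_j'-U_j)\le\frac{\mathbb E[\mathcal E;\ \mathcal E<\pi^*]-\mathbb E[\mathcal E;\ \mathcal E>\pi^*]}{\mathbb E[\mathcal E]}\;U_{\rm tot}. \tag{10}$$

*For every such density, the constant in (10) is approached with three M/G/1 stations of suitable charging rates, one of which forms the zone.*

*Proof.* See Appendix G.

For the uniform distribution on $[0,80]$ kWh used in [1], we have $\pi^*=80\cdot2^{-1/3}$, and the constant is $2^{1/3}-1$. In the extremal example, a single station raises its price and its share of the energy goes from about 37% to about 63%.

## VI. Numerical Example

Take four stations A, B, C and D, each with one 60 kW charger and the same initial price. Time is worth 15 dollars per hour. There are three o-d pairs, each with a fixed request and two feasible stations. The CNO adds 10 cents per kWh in the zone $Z=\{\mathrm B,\mathrm D\}$, which is equivalent to 0.4 minutes per kWh.

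**Table I.** Detours and costs are in minutes, and costs omit terms common to both options. The chosen option is in bold.

| Pair | Request | Load | Stations | Detours | Costs before | Costs after |
|---|---|---|---|---|---|---|
| 1 | 10 kWh | 30 kW | A, B | 9.5, 0 | **14.5**, 15 | 9.5, **9** |
| 2 | 60 kWh | 20 kW | B, C | 0, 12 | **15**, 17 | 29, **27** |
| 3 | 10 kWh | 30 kW | C, D | 0, 5.5 | **5**, 5.5 | 15, **14.5** |

By (4), the waits at (A, B, C, D) are $(5,15,5,0)$ minutes before the increase and $(0,5,15,5)$ after it. Table I verifies both equilibria, and Remark 1 shows that each is unique. The zone's load rises from 20 kW to 60 kW. This gain is half of the network's load, against the worst case of $11/13$ for $R=6$.

## VII. Conclusion

When stations are FCFS queues, a higher price can attract load. We found the exact worst case of this effect for zonal increases, for arbitrary price changes when $R>2$, and for each positive request density on a single o-d pair with M/G/1 stations and an unchanged price ranking. Under the Lee–Longton formula, larger stations do not remove the effect, whereas equal sharing of a station's power does. We have not determined the sharp constants for the exact M/G/$c$ queue with $c>1$, or for arbitrary price changes when $R\le2$.

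## Supplementary Material

### A. Notation

We write $x_+=\max(x,0)$. The *energy* of a set of users is the load they generate. A user *starts* at the old station and *ends* at the new one, and the two may coincide. A station not in $Z$ is an *outside* station. Null sets of users are ignored.

### B. Proof of Lemma 1

(i) Station $i$ costs the user no more than $j$ before the change, and $j$ costs no more than $i$ after it. Adding these two inequalities gives (6).

(ii) If $\Delta_j\le0$, then

$$\epsilon_{\min}\psi(U_j')\le W_j'\le W_j\le\epsilon_{\max}\psi(U_j).$$

Hence $U_j'\le\psi^{-1}(R\psi(U_j))\le GU_j$. The other case follows by exchanging the two equilibria. ∎

### C. Proof of Proposition 1

Integrating (6) over all users gives

$$\sum_j\Delta_j(\lambda_j'-\lambda_j)+\sum_jb_j(U_j'-U_j)\le0 . \tag{11}$$

(a) Treat $P_j(U_j)$ as part of the price. Then (11) holds with $\Delta_j=T_j(\lambda_j')-T_j(\lambda_j)$ and with $b_j+P_j(U_j')-P_j(U_j)$ in place of $b_j$. The terms involving $T_j$ and $P_j$ are nonnegative, so (2) follows.

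(b) Let a central station, whose price is fixed, serve $\mu$ before the change and $\mu'$ after it. For each atom of $\mu$, create an o-d pair with that request and rate. This pair starts at the central station and ends spread evenly over $M$ private stations. For each atom of $\mu'$, create a pair that does the reverse.

Choose access costs that make every pair indifferent before the change. Choose price changes at the private stations that make every pair indifferent after it. Both assignments are then equilibria, and (11) is an equality. As $M\to\infty$, the private waits vanish, so the left side of (2) tends to $(W(\mu)-W(\mu'))(\lambda'-\lambda)>0$. ∎

### D. Proof of Theorem 1

**Upper bound.** Divide every $\Delta_j$ by the product of $\epsilon_{\min}$ and the price increase. By (6), a user who starts at $i$ and ends at $j$ satisfies:

- $\Delta_i-\Delta_j\ge1$ if the user enters $Z$;
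- $\Delta_j-\Delta_i\le R$ if the user leaves $Z$;
- $\Delta_j\le\Delta_i$ otherwise.

Let $X$, $Y$ and $N$ be the energies of these three groups, so that $X+Y+N=U_{\rm tot}$. We must bound $D=X-Y$. For $t\in[0,1]$, define

$$A_t=\{j\in Z:\Delta_j<-t\},\qquad B_t=\{j\notin Z:\Delta_j\ge1-t\}.$$

Let $X_A$ be the energy of entering users who end in $A_t$. Let $Y_A$ and $N_A$ be the energies of users in the second and third groups who start in $A_t$. The users counted in $N_A$ also end in $A_t$. Summing Lemma 1(ii) over $A_t$ therefore gives

$$X_A+N_A\le G(Y_A+N_A).$$

Similarly, let $X_B$ be the energy of entering users who start in $B_t$. Let $Y_B$ and $N_B$ be the energies of users in the second and third groups who end in $B_t$. The users counted in $N_B$ also start in $B_t$, so

$$X_B+N_B\le G(Y_B+N_B).$$

Every entering user ends in $A_t$ or starts in $B_t$. Moreover, $N_A+N_B\le N$. Hence

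$$X\le G(Y_A+Y_B)+(G-1)N . \tag{12}$$

A leaving user is counted in both $Y_A$ and $Y_B$ exactly when $t\in[1-\Delta_j,-\Delta_i)$. This half-open interval has length at most $R-1$.

If $k\ge2$, average (12) over the $k$ points $t=0,\frac1{k-1},\dots,1$. Their spacing is at least $R-1$, so each leaving user is counted twice for at most one of them. If $k=1$, take $t=0$. In both cases,

$$X\le\theta Y+(G-1)N,\qquad\theta=G(k+1)/k .$$

Since $k\le R/(R-1)$ and $G\le R$, we have $G/k\ge G-G/R\ge G-1$. Thus $\theta-1\ge2(G-1)$, and

$$D\le(\theta-1)Y+(G-1)N\le\frac{\theta-1}2(2Y+N)=\frac{\theta-1}2(U_{\rm tot}-D).$$

This gives $D\le\frac{\theta-1}{\theta+1}U_{\rm tot}$, which is (7).

**Sharpness.** We use the following construction.

**Lemma 2.** *Fix a queueing station with gain $G$. Let $L\ge2$, and let $\beta_0,\dots,\beta_L\in[0,1]$ have nonzero increments $d_e=\beta_e-\beta_{e-1}$ satisfying*

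$$\sum_{d_e>0}d_e<R\sum_{d_e<0}|d_e| . \tag{13}$$

*Put $\omega_e=G$ if $d_e>0$, and $\omega_e=1$ otherwise. There are networks of copies of this station, with a common two-point request distribution and price changes taking the values $\eta\beta_0,\dots,\eta\beta_L$ for some $\eta>0$, for which*

$$\frac{\sum_jb_j(U_j'-U_j)}{\eta\,U_{\rm tot}}\quad\text{is arbitrarily close to}\quad\frac{\sum_e\omega_ed_e}{\sum_e\omega_e}.$$

*In both equilibria, every user has a unique best station.*

*Proof. Step 1: a chain.* Let $\epsilon_e=\epsilon_{\min}$ if $d_e>0$, and $\epsilon_e=\epsilon_{\max}$ otherwise. By (13),

$$\sigma:=-\frac1L\sum_{e=1}^L\epsilon_ed_e>0 .$$

Set $\delta_0=0$ and $\delta_e=\delta_{e-1}-\epsilon_ed_e-\sigma$, so that $\delta_L=0$. Fix $u\in(0,u_{\max})$, and define

$$w_1=\epsilon_{\max}\psi(u),\qquad w_{e+1}=w_e-\eta\delta_e,\qquad u_e=\psi^{-1}(w_e/\epsilon_e).$$

Here $\eta>0$ is small enough that all $w_e$ are positive.

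Create sites $0,\dots,L$. Each interior site is one station, while sites $0$ and $L$ have $M$ stations each. The price at site $e$ changes by $\eta\beta_e$. For $e=1,\dots,L$, class $e$ has request $\epsilon_e$, load $u_e$, and access to sites $e-1$ and $e$ only. Classes $1$ and $L$ are each split into $M$ equal subclasses, with one station of the end site reserved for each subclass.

Assign class $e$ to site $e-1$ before the change and to site $e$ after it. The wait at interior site $e$ goes from $w_{e+1}$ to $w_e$, a change of $\eta\delta_e$. The waits at the end sites vanish as $M\to\infty$. For class $e$, the cost of site $e$ minus the cost of site $e-1$ therefore changes by

$$\eta(\delta_e-\delta_{e-1}+\epsilon_ed_e)+o(1)=-\eta\sigma+o(1).$$

For large $M$ this change is negative. We can then choose access costs that make the cost difference positive before and negative after. Both assignments are equilibria with strict preferences.

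The ratio in the lemma equals $\sum_eu_ed_e/\sum_eu_e$. As $\eta\to0$, the load $u_e$ tends to $\psi^{-1}(R\psi(u))$ if $d_e>0$, and to $u$ otherwise. Choosing $u$ to nearly attain (5) gives the claimed value.

*Step 2: a common distribution.* Regard the subclasses as classes. Let $\Lambda_s$ and $\Lambda_\ell$ be the chain's total arrival rates of small and large requests. Take copies $1,\dots,n$ of the chain. Add a dummy copy $0$ with small requests of total rate $\Lambda_s$, and a dummy copy $n+1$ with large requests of total rate $\Lambda_\ell$. The dummy users are split into classes with one private station each, so that their waits are finite. Prices at these stations change by $\eta\beta_0$.

Raise all prices in copy $r$, both before and after the change, by $(n+1-r)P$. For $0\le r\le n$, pair each small class of copy $r$ with each large class of copy $r+1$. If their rates are $a$ and $a'$, create an o-d pair with small requests at rate $aa'/\Lambda_\ell$ and large requests at rate $aa'/\Lambda_s$. These o-d pairs reproduce all the class rates, and each has the request mix $\Lambda_s:\Lambda_\ell$.

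Give the pair access to the stations of both classes at the original access costs, with $P(\epsilon_{\min}+\epsilon_{\max})/2$ added in copy $r+1$. For large $P$, small requests strictly prefer copy $r$ and large requests strictly prefer copy $r+1$. Both equilibria are thus preserved. The dummy load multiplies the ratio by $n/(n+1)$, which tends to 1. ∎

Apply Lemma 2 to the sequence $0,1,0,1,\dots,0,1$ with $k+1$ rises and $k$ falls. Condition (13) holds because $k>1/(R-1)$. The price change is zonal, and the limiting ratio is the constant in (7). ∎

### E. Proof of Corollary 1.1

Put $a=\gamma u$. Erlang's formula can be written as

$$C(c,a)=\frac{a^c}{p(a)},\qquad p(a)=(c-1)!\sum_{i=0}^{c-1}(c-i)\frac{a^i}{i!}.$$

The function $a/C=p(a)/a^{c-1}$ is nonincreasing, so $\psi(u)/u$ is nondecreasing.

For $c=1$, $\psi$ is proportional to $a/(1-a)$. For $c=2$, it is proportional to $a^2/(4-a^2)$. In both cases $\psi(u)/u^c$ is nondecreasing and has a positive limit at zero. Hence $G=R^{1/c}$.

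For general $c$, comparing coefficients gives $dp/da\le p$. Therefore

$$\frac{d\ln\psi}{d\ln u}\ge c-a+\frac a{c-a}=(c-a)+\frac c{c-a}-1\ge2\sqrt c-1 .$$

It follows that $1<G\le R^{1/(2\sqrt c-1)}$. Substituting into $(2G-1)/(2G+1)$ proves the claims. ∎

### F. Proof of Theorem 2

**Upper bound.** Adding a constant to $b$ changes neither (6) nor (8), and constant $b$ is trivial. After shifting $b$ and rescaling $b$ and $\Delta$, we may assume that $\min_jb_j=0$, $\max_jb_j=1$, and (6) holds with $\epsilon\in[1,R]$. A user who starts at $i$ and ends at $j$, with $d=b_j-b_i$, then satisfies

$$\Delta_j-\Delta_i\le-d\ \text{ if }d\ge0,\qquad \Delta_j-\Delta_i\le R|d|\ \text{ if }d<0 . \tag{14}$$

Let $\kappa=1-\Gamma$. The definition of $\Gamma$ gives

$$2G\kappa-1\le\Gamma,\qquad G\kappa-1/R\le\Gamma . \tag{15}$$

The first inequality implies $G\kappa\le1$, or equivalently $(G-1)\kappa\le\Gamma$. Consequently,

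$$-x+(G-1)\kappa+\kappa\min(1,Rx)\le\Gamma\qquad\text{for all }x\ge0, \tag{16}$$

because the left side is largest at $x=0$ or at $x=1/R$.

Define the multipliers

$$y_j=\begin{cases}\min\{(b_j-\Gamma)_+,\ \kappa|\Delta_j|\},&\Delta_j\le0,\\[2pt] \min\{(1-b_j-\Gamma)_+,\ \kappa|\Delta_j|\},&\Delta_j\ge0 .\end{cases}$$

They lie in $[0,\kappa]$, and $y_j\le\kappa b_j$ when $\Delta_j\le0$. By Lemma 1(ii), the left side of (8) is at most

$$\sum_jb_j(U_j'-U_j)+\sum_{\Delta_j<0}y_j(GU_j-U_j')+\sum_{\Delta_j>0}y_j(GU_j'-U_j).$$

This expression is linear in the loads. It suffices to show that each user's contribution $h$ per unit of energy is at most $\Gamma$.

*Case 1: $\Delta_i\ge0\ge\Delta_j$.* Here $h=d-y_i-y_j$, and we may assume $d>0$. If either multiplier equals the first term in its minimum, it is at least $d-\Gamma$, so $h\le\Gamma$. Otherwise (14) gives $y_i+y_j=\kappa(\Delta_i-\Delta_j)\ge\kappa d$, so $h\le\Gamma d\le\Gamma$.

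*Case 2: $\Delta_i<0<\Delta_j$.* By (14), $d=-x<0$ and $|\Delta_i|+|\Delta_j|\le Rx$. Here $h=-x+G(y_i+y_j)$. If both multipliers are positive, then $y_i+y_j\le1+x-2\Gamma$. Since $x\le1$, this gives $h\le2G\kappa-1\le\Gamma$ by (15). Otherwise $y_i+y_j\le\kappa\min(1,Rx)$, and $h\le\Gamma$ follows from (16).

*Case 3: $\Delta_i,\Delta_j\le0$.* Here $h=d+Gy_i-y_j$. If $y_j=(b_j-\Gamma)_+$, then $h\le\Gamma-b_i+G\kappa b_i\le\Gamma$. Suppose instead that $y_j=\kappa|\Delta_j|$.

- If $d\ge0$, then (14) gives $y_j\ge y_i+\kappa d$. Also $y_i\le\kappa b_i\le\kappa(1-d)$. Hence $h\le\Gamma d+(G-1)\kappa(1-d)\le\Gamma$.
- If $d=-x<0$, then (14) and $y_i\le\kappa$ give $y_i-y_j\le\kappa\min(1,Rx)$. Hence $h\le\Gamma$ by (16).

*Case 4: $\Delta_i,\Delta_j\ge0$.* Here $h=d-y_i+Gy_j$. Exchange $i$ and $j$, and replace $(\Delta,b)$ by $(-\Delta,1-b)$. This preserves $d$, the multipliers and (14), so Case 3 applies.

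**Sharpness.** Apply Lemma 2 to the sequence $(0,1,0,1)$, which satisfies (13) because $R>2$. This gives $(2G-1)/(2G+1)$. Then apply it to $(0,1,1-x)$ and let $x\downarrow1/R$. This gives $(G-1/R)/(G+1)$. ∎

### G. Proof of Theorem 3

**Proof of (9).** Number the accessible stations $1,\dots,m$ by decreasing price. The costs (1) are lines in $\epsilon$ with decreasing slopes. As in [1, Lemma 1], there are therefore thresholds

$$\epsilon_{\min}=\pi_0\le\pi_1\le\dots\le\pi_m=\epsilon_{\max}$$

such that station $j$ serves the possibly empty interval $(\pi_{j-1},\pi_j)$. Since the ranking is unchanged, the same holds afterwards with thresholds $\pi_j'$.

Let $q$ be the pair's arrival rate and $g$ its request density. Put

$$F_e=q\int_{\pi_e}^{\pi_e'}\epsilon^2g(\epsilon)\,d\epsilon,\qquad\text{so that}\qquad S_j'-S_j=F_j-F_{j-1}.$$

A *run* is a maximal block of consecutive indices on which $F_e$ has one strict sign. For a given run, let $\tilde F$ equal $F$ on the run and zero elsewhere, and put $s_j=\tilde F_j-\tilde F_{j-1}$. Then $\sum_js_j=0$, and $S_j'-S_j$ is the sum of $s_j$ over all runs. It suffices to prove $\sum_{j\in Z}s_j\le0$ for each run.

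Consider a positive run $\{p,\dots,r\}$. The interval of station $p$ strictly expands, so $\Delta_p>0$.

*Claim: if an outside station $j\in\{p+1,\dots,r+1\}$ was in use before the change, then $\Delta_j>0$.*

Since $\pi_{j-1}'>\pi_{j-1}$, users of $j$ with requests just above $\pi_{j-1}$ move to a station $j_1<j$. We have $j_1\ge p$ because $\pi_{j-1}\ge\pi_{p-1}\ge\pi_{p-1}'$. If $j_1=p$, or if $j_1$ was empty, then $\Delta_{j_1}>0$ and we stop. Otherwise we repeat the step from $j_1$.

This produces stations $j=j_0>j_1>\dots>j_n$ with $\Delta_{j_n}>0$, and requests $x_1>\dots>x_n>0$ such that a user with request $x_l$ moves from $j_{l-1}$ to $j_l$. Set $x_{n+1}=0$. Summing (6) and using $b_j=0$ gives

$$\Delta_{j_n}-\Delta_j\le\sum_{l=1}^nx_l(b_{j_{l-1}}-b_{j_l})=-\sum_{l=1}^n(x_l-x_{l+1})\,b_{j_l}\le0 .$$

This proves the claim.

We now show that $s_j\ge0$ at every outside station. Only $p\le j\le r+1$ needs attention.

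- For $j=p$, we have $s_p=F_p>0$.
- Station $r+1$ was in use and its interval shrinks, so $\Delta_{r+1}\le0$. By the claim, it is not an outside station.
- For $p<j\le r$, we have $s_j=S_j'-S_j$, which is nonnegative if $j$ was empty. Otherwise the claim gives $\Delta_j>0$, so $j$ is still in use. Both endpoints of its interval rise, which implies $S_j'/U_j'\ge S_j/U_j$. If $S_j'\le S_j$, then $U_j'\le U_j$, and (4) gives $\Delta_j\le0$, a contradiction.

Hence $\sum_{j\in Z}s_j\le0$ for a positive run.

For a negative run, exchange the two equilibria. Up to a constant added to all prices, the reversed change is a zonal increase on the complement of $Z$, and the run becomes positive. The argument above then gives $s_j\le0$ for every $j\in Z$. This proves (9).

**Proof of (10).** Let $f(\epsilon)$ equal $1$ if request $\epsilon$ enters the zone, $-1$ if it leaves, and $0$ otherwise. By (9), $\mathbb E[\mathcal E^2f(\mathcal E)]\le0$. Therefore

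$$\mathbb E[\mathcal Ef(\mathcal E)]\le\mathbb E\big[\mathcal E(1-\mathcal E/\pi^*)f(\mathcal E)\big]\le\mathbb E\big[\mathcal E\,|1-\mathcal E/\pi^*|\big]=\mathbb E\big[\mathcal E\operatorname{sgn}(\pi^*-\mathcal E)\big].$$

The last equality uses the definition of $\pi^*$. Multiplying by $q$ gives (10).

**Sharpness.** Take three M/G/1 stations and $Z=\{2\}$. Fix $\epsilon_{\min}<x<x'<\pi^*$, and let $z=(x+x')/2$. We support the following assignments:

- Before the change, station 1 serves the requests below $x$, station 2 serves the rest, and station 3 is empty.
- After the change, station 1 is empty, station 2 serves the requests below $x'$, and station 3 serves the rest.

The choice of $x$ and $x'$ gives $S_2'<S_2$. If station 2 charges fast enough, its waits are finite and $W_2'<W_2$.

For small $\zeta\in(0,\tfrac12)$, define $a>0$ by $a(1-2\zeta)z=W_2-W_2'$. Write $\ell_j$ and $\ell_j'$ for the cost lines (1) before and after the change. Choose access costs and prices so that, up to a common affine function,

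$$\ell_1(\epsilon)=a(\epsilon-z),\qquad \ell_2(\epsilon)=a\,[\,x-z+\zeta(\epsilon-x)\,],\qquad \ell_3'(\epsilon)=0 .$$

Raise the price at station 2 by $a(1-2\zeta)$. The remaining three lines are then

$$\ell_1'=\ell_1-W_1,\qquad \ell_2'(\epsilon)=a(1-\zeta)(\epsilon-x'),\qquad \ell_3=-W_3' .$$

The slopes are strictly decreasing in the station index, both before and after. The lines $\ell_1$ and $\ell_2$ cross at $x$, and the lines $\ell_2'$ and $\ell_3'$ cross at $x'$.

For small $\zeta$, we have $\ell_2<0$ and $\ell_2'<\ell_1$ on the whole request range. Make stations 1 and 3 fast enough that $W_1$ and $W_3'$ are smaller than these margins. Then $\ell_2<\ell_3$ and $\ell_2'<\ell_1'$, so both assignments are equilibria.

The zone's load rises by $q\big(\mathbb E[\mathcal E;\ \mathcal E<x']-\mathbb E[\mathcal E;\ \mathcal E>x]\big)$. As $x,x'\uparrow\pi^*$, this tends to the right side of (10). ∎
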